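# Periodic orbits created by finite dimensional backstepping controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reaction-diffusion equation with a dissipative cubic term on an interval, under the backstepping boundary controller that has gain $\mu$ and uses $N$ Fourier modes. The case $N=\infty$ is the classical controller. Suppose that the linearized closed loop is exponentially stable and that, in normalized units, $\mu$ and $N$ exceed an absolute constant. We prove that the nonlinear closed loop then has at least $c\min\{N,\sqrt\mu\}$ periodic orbits, so the stabilization is not global. We also estimate the least amplitude at which a solution can persist. For a fixed plant and large $\mu\le 2(N+1)^2$, it lies between $\mu^{-C}e^{-C\mu/N}$ and $C\mu e^{-c\mu/N}$. Thus about $\sqrt\mu$ modes reproduce the classical decay rate, but they create exponentially small oscillations that the classical controller does not have.

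## 1. Introduction

This paper asks what a backstepping controller does to those solutions of a nonlinear plant that the local theory does not cover. The plant is

$$
\begin{cases}
u_t-\nu u_{xx}-\alpha u+\kappa u^3=0, & x\in(0,L),\\
u(0,t)=0,\quad u(L,t)=g(u(\cdot,t)),
\end{cases}\tag{1.1}
$$

where $\nu>0$, $\alpha\ge0$ and $\kappa=\pm1$. The controller is that of Kalantarov, Özsarı and Yılmaz [8]. Given $\mu>0$, let $k$ be the smooth solution on $0\le y\le x\le L$ of

$$
\nu(k_{xx}-k_{yy})+\mu k=0,\qquad k(x,0)=0,\qquad k(x,x)=-\frac{\mu x}{2\nu}.\tag{1.2}
$$

Put $\Upsilon w(x)=\int_0^xk(x,y)w(y)\,dy$, and let $P_N$ be the projection onto the first $N$ sine modes. Then

$$
T_N=I+\Upsilon P_N,\qquad g(u)=(\Upsilon P_NT_N^{-1}u)(L).\tag{1.3}
$$

We include the classical controller [11] by allowing $N=\infty$, with $P_\infty=I$ and $\mu/N=0$. For finite $N$, the operator $T_N$ can fail to be invertible. Lemma 2.1 gives a formula for $g$ that makes sense for every pair $(\mu,N)$, and we take it as the definition in those cases.

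### 1.1. Preliminaries

Rescaling $x$, $t$ and $u$, we assume throughout that $L=\pi$ and $\nu=1$. In other words, $\alpha$ and $\mu$ are measured in units of $\nu\pi^2/L^2$. Set

$$
p_j=\begin{cases}j^2+\mu,&j\le N,\\ j^2,&j>N,\end{cases}
\qquad p=\min_jp_j=\min\{\mu+1,(N+1)^2\}.
$$

The linearized closed loop has eigenvalues $\alpha-p_j$, and it is exponentially stable exactly when $\alpha<p$ (Section 2.1).

A *solution* is a real function that is continuous up to the boundary, satisfies the boundary conditions, and solves the equation classically in the interior. A *periodic orbit* is a time-periodic, nonstationary solution, considered up to time translation. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change from line to line.

We use the maximum principle, interior parabolic estimates, and the fixed point theorems of Banach, Schauder and Leray–Schauder. We also use the following two results.

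* **Poincaré–Miranda theorem.** A continuous map from a rectangle to $\mathbb R^2$ has a zero if its first component has opposite signs on the two vertical sides and its second component has opposite signs on the two horizontal sides.
* **Unique continuation** [14]. A classical solution of $v_t=v_{yy}+qv$ on $(0,\infty)\times\mathbb R$, with $q$ locally bounded, vanishes identically if it vanishes for $y>y_0$.

### 1.2. Problem statements

The nonlinear theorems of [8] assume small initial data. For $\kappa=1$ the cubic term is dissipative, and one might hope that this assumption comes only from the method.

**Problem 1.1.** Let $\kappa=1$ and $\alpha<p$. Does every solution of (1.1) tend to zero?

Once $(N+1)^2\ge\mu+1$, further modes do not improve the linear decay rate $p-\alpha$. To see whether they improve the nonlinear behavior, define the *least persistent amplitude*

$$
\mathcal R=\inf\Big\{\limsup_{t\to\infty}\|u(t)\|_{L^\infty}\ :\ u\text{ solves (1.1) for }t\ge0,\ \ \|u(t)\|_{L^\infty}\not\to0\Big\}.
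$$

**Problem 1.2.** How does $\mathcal R$ depend on $N$? How many modes are needed to prevent persistent oscillations very close to the equilibrium?

### 1.3. Discussion of previous work and motivation

In [8], local rapid stabilization is proved under conditions that include $N>\mu/2-1$. Local stabilization is also proved there with $N$ equal to the number of unstable modes and suitable $\mu<2(N+1)^2$. The design was extended to the complex Ginzburg–Landau equation in [12].

The growth of the stabilization constants with the decay rate has been estimated for Volterra backstepping [3], Fredholm backstepping [5] and modal pole placement [15]. For the Allen–Cahn equation, [15] obtains decay at rate $\lambda$ for data of size $e^{-C\sqrt\lambda\log\lambda}$. Results of this kind give a ball of data that are attracted to zero, and do not describe the dynamics outside it. Product formulas like the one in Section 2.1 are classical in pole placement and appear in [5, 15]. For us they are only a tool.

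Karafyllis and Krstic [9] proved that a linear boundary feedback can stabilize the dissipative cubic equation globally. Their theorem allows at most one unstable mode, and their cubic example covers $\alpha$ up to about $1.34$. In the opposite direction, we show that for large $\alpha$ no linearly stabilizing controller of the form (1.3) is global.

Periodic solutions of boundary-controlled heat equations are known in thermostat models. There they arise from a Hopf bifurcation [6] or from hysteresis in the feedback [7]. In our setting the feedback is linear and the equilibrium may have an arbitrarily large spectral gap.

Our existence proofs follow the idea of justifying harmonic balance by a topological argument, as in [2]. The large orbits below are analogous to the oscillations of saturated integrator chains [4], with the Keller–Osserman bound [10, 13] playing the role of saturation. We know of no earlier result on the exponentially small orbits or on their dependence on $N$.

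### 1.4. Methodology

***Step i.*** We express the boundary condition through a symbol $S$. On a profile that decays like $e^{-\sigma y}$, where $y$ is the distance from the actuator, it acts as multiplication by $S(\sigma^2)$.

***Step ii.*** For $|z|\gg N^2+\mu$, we have $\log S(z)\approx\mu N/z$. A temperature wave of frequency $\omega$ corresponds to $z=i\omega$, where this exponent is imaginary. Its cube contains a wave of the same frequency with
$$z=\big(2\sqrt{i\omega}+\sqrt{-i\omega}\big)^2=(4+3i)\omega,$$
where $|S|$ is exponentially large. The two waves can therefore balance at an exponentially small amplitude.

***Step iii.*** When $N$ is large, we use large boundary values instead. The response converges to the solution with boundary values $\pm\infty$. A count of nodal domains shows that this limit has a nonzero first harmonic far from the actuator, which allows us to close the loop.

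***Step iv.*** To bound $\mathcal R$ from below, we combine a weighted resolvent estimate with a log-convexity inequality in space, in the spirit of [1].

### 1.5. Main results

The first theorem answers Problem 1.1 negatively when $p$ is large.

**Theorem 1.3.** *There are absolute constants $p_0,c>0$ with the following property. Let $\kappa=1$, $1\le N\le\infty$, $p\ge p_0$ and $0\le\alpha<p$. Then (1.1) has at least $c\sqrt p$ distinct periodic orbits.*

In particular, if $\alpha\ge p_0$, no linearly stabilizing choice of $(\mu,N)$ stabilizes globally. The theorem also applies when $\alpha<1$, where every solution of the uncontrolled plant tends to zero.

The second theorem addresses Problem 1.2. Its condition $\mu\le2(N+1)^2$ holds in all the main theorems of [8].

**Theorem 1.4.** *There are absolute constants $p_0,c,C>0$ with the following property. Let $\kappa=1$, $1\le N\le\infty$, $p\ge p_0$, $0\le\alpha\le p-2$ and $\mu\le2(N+1)^2$. Then*

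$$
\mu^{-C}e^{-C(\mu/N+\sqrt\alpha)}\ \le\ \mathcal R\ \le\ C\mu\,e^{-c\mu/N}.\tag{1.4}
$$

*Moreover, some periodic orbit satisfies $\sup|u|\le C\mu e^{-c\mu/N}$.*

**Remark 1.5.** Fix $\alpha$ and let $\mu\to\infty$ under these hypotheses. If $N$ is comparable to $\sqrt\mu$, then $\log(1/\mathcal R)$ is comparable to $\sqrt\mu$. In general, $\mathcal R$ is bounded below by a negative power of $\mu$ if and only if $\mu/N$ is bounded by a multiple of $\log\mu$. The condition $N>\mu/2-1$ of [8] asks for far more modes than the decay rate requires. Up to a logarithm, it has exactly the order needed to exclude superpolynomially small oscillations.

The orbits come from two families. The first exists for either sign of the nonlinearity.

**Theorem 1.6.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa=\pm1$, $\alpha\ge0$, $N<\infty$ and $\Lambda=\mu N/(N^2+\mu+\alpha)$. For every integer $n$ with $C\le n\le c\Lambda$, problem (1.1) has a periodic orbit $u_n$ with*
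$$\sup|u_n|\le C\sqrt{\mu N/n}\;e^{-0.45n}.$$
*Its minimal period is $2\pi h/(\mu N)$ for some $h\in[6n,8n]$. These orbits are distinct.*

**Theorem 1.7.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa=1$, $0\le\alpha\le\mu+1$ and $1\le N\le\infty$. For every integer $n$ with $C(1+\mu/N)\le n\le c\sqrt\mu$, problem (1.1) has a periodic orbit $u_n$ with*
$$\sup|u_n|\le C\mu e^{8n}.$$
*Its minimal period is $8h^2/(\pi\mu^2)$ for some $h\in[8n,10n]$. These orbits are distinct.*

**Remark 1.8.** We have not computed $p_0$, and we make no claim about small pairs $(\mu,N)$ or about the stability of the orbits. The lower bound in (1.4) concerns solutions that stay small. It is not a lower bound for the domain of attraction, since small data may undergo a large transient.

### 1.6. Orientation

Section 2 computes and estimates the feedback gain. Section 3 contains two linear estimates. Theorems 1.6, 1.7 and 1.3 are proved in Section 4, and Theorem 1.4 in Section 5.

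## 2. Backstepping controller: closed form and gain estimates

### 2.1. Closed form

Let $s_z(x)=\sinh(\sqrt z\,x)/\sqrt z$, and define

$$
S(z)=\prod_{j=1}^N\Big(1+\frac{\mu}{z+j^2}\Big),\qquad
\chi(z)=S(z)s_z(\pi)=\pi\prod_{j=1}^\infty\frac{z+p_j}{j^2}.\tag{2.1}
$$

We write $S_\infty,\chi_\infty$ for these functions when $N=\infty$, so that $\chi_\infty(z)=s_{z+\mu}(\pi)$. For finite $N$, define $\beta_j$ and $K$ by

$$
S(z)=1+\sum_{j=1}^N\frac{\beta_j}{z+j^2},\qquad K(y)=\sum_{j=1}^N\beta_j\frac{\sin jy}{j}.\tag{2.2}
$$

For $N=\infty$, the functional $g$ is bounded on $L^2(0,\pi)$, and we define $K\in L^2(0,\pi)$ by (2.4) below.

**Lemma 2.1.** *For $1\le N\le\infty$ and $z\in\mathbb C$,*

$$
s_z(\pi)+\int_0^\pi K(\pi-x)s_z(x)\,dx=\chi(z).\tag{2.3}
$$

*Whenever $T_N$ is invertible on $L^2(0,\pi)$, the controller (1.3) is*

$$
g(u)=-\int_0^\pi K(\pi-x)u(x)\,dx.\tag{2.4}
$$

*Proof.* Differentiating twice and using (1.2), we find that $\varphi=(I+\Upsilon)s_{z+\mu}$ satisfies $\varphi''=z\varphi$, $\varphi(0)=0$ and $\varphi'(0)=1$. Hence $(I+\Upsilon)s_{z+\mu}=s_z$. For $N=\infty$ this gives $g(s_z)=s_z(\pi)-s_{z+\mu}(\pi)$, which is (2.3).

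For finite $N$, (2.3) follows from
$$\int_0^\pi\frac{\sin jy}{j}\,s_z(\pi-y)\,dy=\frac{s_z(\pi)}{z+j^2}.$$
We also have $T_Ns_{-j^2}=s_{-p_j}$, and so $g(s_{-p_j})=s_{-p_j}(\pi)$ for all $j\ge1$. Since $\chi(-p_j)=0$, the two sides of (2.4) agree on these functions. Their span is dense when $T_N$ is invertible. ∎

From now on we regard $u$ as a function of $y=\pi-x$. The closed loop becomes

$$
u_t=u_{yy}+\alpha u-\kappa u^3,\qquad u(\pi,t)=0,\qquad
\mathcal Bu:=u(0,t)+\int_0^\pi K(y)u(y,t)\,dy=0.\tag{2.5}
$$

For the linearized problem, the modes $a_j=\int_0^\pi u\sin jy\,dy$ satisfy $a_j'=(\alpha-j^2)a_j+jg$. If $N<\infty$, the first $N$ equations form a closed system. By (2.2), its characteristic polynomial is $\prod_{j\le N}(s-\alpha+p_j)$. The remaining modes are driven by these. Thus the eigenvalues are $\alpha-p_j$, and solutions decay in $L^2$ at every rate smaller than $p-\alpha$. For $N=\infty$, the same conclusions follow from the classical target system $w_t=w_{xx}+(\alpha-\mu)w$, see [11].

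### 2.2. Gain estimates

Put $\phi(r)=\pi(\sqrt{r^2+\mu}-r)$. This function is decreasing, and $\phi(r)\le\pi\mu/(2r)$.

**Lemma 2.2.** *If $N<\infty$ and $r>0$, then*

$$
1+\int_0^\pi|K(y)|e^{-ry}\,dy\le e^{\mu N/r^2}.\tag{2.6}
$$

*If $1\le N\le\infty$ and $r\ge1$, then*

$$
\|e^{-ry}K\|_{L^2(0,\pi)}\le C\mu r^{-1/2}\Big(1+\frac{\sqrt\mu}{r}\Big)e^{C\mu/N+\phi(r)}.\tag{2.7}
$$

*Proof.* Let $N<\infty$, and use (2.2) to define $K$ on $[0,\infty)$. The Laplace transform of $\delta_0+K$ is $S(\sigma^2)$. Hence $\delta_0+K$ is the convolution of the $N$ measures $\delta_0+\mu j^{-1}\sin jy\,dy$. Since $|\sin jy|\le jy$, the left side of (2.6) is at most $(1+\mu/r^2)^N$.

For (2.7), write $\sigma=r+i\xi$ and $w_j=\sigma^2+j^2$, so that
$$|w_j|^2=\big(r^2+(|\xi|-j)^2\big)\big(r^2+(|\xi|+j)^2\big).$$
We first show that

$$
|S(\sigma^2)|\le\Sigma:=C(1+\sqrt\mu/r)\,e^{C\mu/N+\phi(r)}.\tag{2.8}
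$$

If $|\xi|\le N$, then $\operatorname{Re}w_j>0$ for $j>N$. Therefore, with $q=\sqrt{\sigma^2+\mu}$,
$$|S(\sigma^2)|\le|S_\infty(\sigma^2)|=\Big|\frac{\sigma\sinh\pi q}{q\sinh\pi\sigma}\Big|.$$
Now (2.8) follows from $|q|\ge r$, $|\sigma|^2\le|q|^2+\mu$ and $(\operatorname{Re}q)^2\le r^2+\mu$.

If $|\xi|>N$, then $\operatorname{Re}w_j\le r^2$ for $j\le N$, and so
$$\Big|1+\frac\mu{w_j}\Big|^2=1+\frac{2\mu\operatorname{Re}w_j+\mu^2}{|w_j|^2}\le1+\frac{2\mu}{N^2}+\frac{(\mu/N)^2}{1+(N-j)^2}.$$
By the product formula for $\sinh$, the product over $j\le N$ is at most $e^{C\mu/N}$. This proves (2.8).

Next, set
$$\theta=\mu\Big|\sum_{j\le N}w_j^{-1}\Big|+\mu\Big(\sum_{j\le N}|w_j|^{-2}\Big)^{1/2}.$$
Then $|S(\sigma^2)-1|\le C\Sigma\theta$. For $\theta\ge1/2$ this follows from (2.8), and for $\theta<1/2$ from expanding $\log S$.

The first sum in $\theta$ is the Laplace transform of $\sum_{j\le N}j^{-1}\sin jy$, which is bounded uniformly in $N$ and $y$. The second sum is at most $C|\sigma|^{-2}$. Hence $\|\theta\|_{L^2(d\xi)}\le C\mu r^{-1/2}$, and Plancherel's theorem gives (2.7).

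Finally, let $N\to\infty$. The gains are bounded in $L^2$, and by (2.3) their sine coefficients converge to those of the classical gain. Thus (2.7) passes to the weak limit. ∎

## 3. Linear theory

### 3.1. The time-periodic problem

To find solutions of frequency $\omega$, write $u(y,t)=\sqrt\omega\,v(\sqrt\omega\,y,\omega t)$, and set
$$\ell=\pi\sqrt\omega,\qquad a=\alpha/\omega,\qquad K_\omega(y)=\omega^{-1/2}K(\omega^{-1/2}y),\qquad\mathcal L=\partial_t-\partial_y^2-a.$$
Then (2.5) becomes

$$
\mathcal Lv=-\kappa v^3,\qquad v(\ell,t)=0,\qquad
\mathcal B_\omega v:=v(0,t)+\int_0^\ell K_\omega v\,dy=0.\tag{3.1}
$$

We seek *antiperiodic* solutions, meaning that $v(y,t+\pi)=-v(y,t)$. They have the form $v=\sum_m\hat v_m(y)e^{imt}$. Here and below, $m$ is odd.

Assume $0\le a\le1/100$ and $\ell\ge1$. For $\operatorname{Re}\sigma\ge1/2$, put
$$\psi[\sigma](y)=\frac{\sinh\sigma(\ell-y)}{\sinh\sigma\ell}.$$
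By (2.3),

$$
|\psi[\sigma](y)|\le Ce^{-y\operatorname{Re}\sigma},\qquad\mathcal B_\omega\psi[\sigma]=S(\omega\sigma^2).\tag{3.2}
$$

We abbreviate
$$\sigma_m=\sqrt{im-a},\qquad\rho_m=\operatorname{Re}\sigma_m,\qquad\psi_m=\psi[\sigma_m],\qquad S_m=S(\omega\sigma_m^2).$$
Then $\mathcal L(\psi_me^{imt})=0$ and $(|m|-a)/2\le\rho_m^2\le|m|/2$.

On an interval $[y_0,\ell]$ of length at least $1$, possibly with $\ell=\infty$, let $X_r$ be the space of real continuous antiperiodic functions with
$$\|v\|_r=\sum_m\sup_ye^{r(y-y_0)}|\hat v_m(y)|<\infty.$$
These norms increase with $r$ and satisfy
$$\|v_1v_2v_3\|_{r_1+r_2+r_3}\le\|v_1\|_{r_1}\|v_2\|_{r_2}\|v_3\|_{r_3}.$$

**Lemma 3.1.** *Let $r\ge0$, and suppose $d_r=\inf_m|\sigma_m||\rho_m-r|>0$. There is a linear operator $Q_r$ on $X_r$, of norm at most $C/d_r$, with $\mathcal LQ_rf=f$. The harmonics of $Q_rf$ with $\rho_m>r$ vanish at $y_0$. If $\ell<\infty$, all harmonics vanish at $\ell$, and those with $\rho_m<r$ also have zero derivative there.*

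*Proof.* We solve $-V''+\sigma_m^2V=\hat f_m$. If $\rho_m>r$, use the Dirichlet Green function, which is bounded by $C|\sigma_m|^{-1}e^{-\rho_m|y-\xi|}$. If $\rho_m<r$, take
$$V(y)=-\int_y^\ell\sigma_m^{-1}\sinh(\sigma_m(\xi-y))\,\hat f_m(\xi)\,d\xi.$$
In both cases, the modulus of the kernel times $e^{r(y-\xi)}$ has $\xi$-integral at most $C/(|\sigma_m||\rho_m-r|)$. ∎

We have $d_r\ge c$ for $r=0.6$, $1.55$ and $2.6$. When $a=0$, we also have

$$
d_{\sqrt n}\ge c\qquad\text{for all integers }n\ge1.\tag{3.3}
$$

This is immediate for the terms with $\rho_m<\sqrt n/2$. For the others it follows from $|\rho_m^2-n|\ge1/2$.

### 3.2. A weighted resolvent estimate

In this subsection, $\mu\ge2$ and $0\le\alpha\le p-2$. The letter $\Gamma$ denotes a quantity of the form $\mu^Ce^{C(\mu/N+\sqrt\alpha)}$, where $C$ may change. On $[0,\pi]$, define the weight $W$ by

$$
\log W(y)=\sqrt{\mu y(2\pi-y)}=\inf_{r\ge0}\big(ry+\phi(r)\big).\tag{3.4}
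$$

The function $\log W$ is increasing and concave. Restricting the infimum to $r=1,\dots,\lceil\mu\rceil$ increases it by at most $3\pi/2$. Hence $1/W\le C\sum_{r=1}^{\lceil\mu\rceil}e^{-ry-\phi(r)}$, and (2.7) yields

$$
\int_0^\pi\frac{|K|}{W}\,dy\le\Gamma.\tag{3.5}
$$

**Lemma 3.2.** *Let $\tau\in\mathbb R$ and $\sigma^2=i\tau-1-\alpha$. Suppose that $F\in L^2(0,\pi)$ and*
$$-U''+\sigma^2U=F,\qquad U(\pi)=0,\qquad\mathcal BU=0.$$
*Then, for $y\in[0,\pi]$ and $D=\min\{2y,\pi\}$,*
$$W(y)\big(|U(D)|+|U'(D)|\big)\le\Gamma\int_0^\pi W|F|.$$

*Proof. Step 1: a particular solution.* Take $\rho=\operatorname{Re}\sigma\ge0$, and note that $|\sigma|\ge1$. Define
$$
E(y,\xi)=\begin{cases}
-\sigma^{-1}\sinh(\sigma(\xi-y))\,\mathbf 1_{y<\xi},&\rho\le(\log W)'(\xi),\\[2pt]
(2\sigma)^{-1}\big(e^{-\sigma|y-\xi|}-e^{-\sigma(2\pi-y-\xi)}\big),&\rho>(\log W)'(\xi).
\end{cases}
$$
In either case, $E(\cdot,\xi)$ is a fundamental solution that vanishes at $\pi$. Since $\log W$ is increasing and concave,
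$$|\sigma E|+|E_y|\le2W(\xi)/W(y).$$
Put $J=\int_0^\pi W|F|$ and $U_0=\int_0^\pi E(\cdot,\xi)F(\xi)\,d\xi$. Using (3.5), we obtain

$$
W\big(|\sigma U_0|+|U_0'|\big)\le2J,\qquad|\mathcal BU_0|\le\Gamma J/|\sigma|.\tag{3.6}
$$

*Step 2: a lower bound for $\chi$.* The assumption $\alpha\le p-2$ gives $p_j-\alpha-1\ge j^2$ for $j\le N$, and $p_j-\alpha-1\ge(j-N)^2$ for $j>N$. Therefore
$$\frac{|\chi(i\tau)|}{|\chi(\sigma^2)|}\le\prod_{j\ge1}\Big(1+\frac{\alpha+1}{j^2}\Big)^2\le e^{2\pi\sqrt{\alpha+1}},\qquad\frac{|\chi_\infty(i\tau)|}{|\chi(i\tau)|}\le e^{\mu/N}.$$
With $q=\sqrt{\mu+i\tau}$, we have $\chi_\infty(i\tau)=\sinh(\pi q)/q$ and $|q|\le\sqrt\mu\,|\sigma|$. Hence

$$
|\sigma\chi(\sigma^2)|\ge e^{\pi\operatorname{Re}q}/\Gamma.\tag{3.7}
$$

*Step 3: the boundary correction.* By (2.3),
$$U=U_0-\frac{\mathcal BU_0}{\chi(\sigma^2)}\,s_{\sigma^2}(\pi-\cdot).$$
Let $b=\sqrt{|\tau|/2}$, so that $\rho\le b$. By (3.6) and (3.7), it remains to prove

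$$
\pi\operatorname{Re}q-(\pi-D)b\ge\log W(y).\tag{3.8}
$$

For $D=\pi$, this follows from $\operatorname{Re}q\ge\sqrt\mu$. For $D=2y$, it follows from (3.4) with $r=2b$ and the inequality
$$\operatorname{Re}\sqrt{\mu+2ib^2}-b\ge\sqrt{\mu+4b^2}-2b.$$
Both sides of this inequality vanish at $\mu=0$. With $R=\sqrt{\mu^2+4b^4}$, the comparison of their $\mu$-derivatives reads $(R+\mu)(\mu+4b^2)\ge2R^2$. This holds because $R\ge\mu$ and $R\ge2b^2$. ∎

## 4. Nonlinear theory

In the proofs of Theorems 1.6 and 1.7, we fix a sufficiently small absolute constant $\epsilon$ and then a sufficiently large $h_0$. The constants $C$ do not depend on these choices.

### 4.1. Small periodic orbits

*Proof of Theorem 1.6.* We use two parameters, $b\in[0.15,0.17]$ and $h\in[h_0,\epsilon\Lambda]$, and put
$$\omega=\mu N/h,\qquad A=e^{-bh/2}.$$
Then $N^2+\mu+\alpha\le\epsilon\omega$. Taking the principal logarithm of each factor in (2.1), we get

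$$
\log S(\omega\zeta)=\frac h\zeta\,(1+O(\epsilon)),\qquad|\zeta|\ge\tfrac12.\tag{4.1}
$$

In particular, $|S_m|^{-1}\le e^{C\epsilon h}$ for all $m$. We work in the spaces $X_r$ with $y_0=0$.

*Step 1: the cubic correction.* Write $\sigma=\sigma_1$ and $U_1=2\operatorname{Re}(\psi_1e^{it})$. Then
$$U_1^3=2\operatorname{Re}\big(3\psi_1^2\bar\psi_1e^{it}+\psi_1^3e^{3it}\big).$$
We expand this by means of
$$
\begin{aligned}
4\sinh^2\!\sigma s\,\sinh\bar\sigma s&=\sinh(2\sigma+\bar\sigma)s-\sinh(2\sigma-\bar\sigma)s-2\sinh\bar\sigma s,\\
4\sinh^3\!\sigma s&=\sinh3\sigma s-3\sinh\sigma s.
\end{aligned}
$$
Up to $O(\epsilon)$, the squares of the exponents are $4+3i$, $-4+3i$ and $-i$ in the first harmonic, and $9i$ and $i$ in the third. None is resonant. We can therefore solve $\mathcal LU_3=-\kappa U_1^3$ term by term, using
$$\mathcal L(\psi[\tau]e^{imt})=(\sigma_m^2-\tau^2)\,\psi[\tau]e^{imt}.$$

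The coefficient of $\psi[\tau]$ in $U_3$ is $O(e^{(\operatorname{Re}\tau-3\rho_1)\ell})$. Hence $\|U_1\|_{0.7}+\|U_3\|_{1.2}\le C$. For $\sigma_*=2\sigma+\bar\sigma$, the coefficient equals $c_*+O(\epsilon)$, where $c_*=3\kappa/(4+2i)$. The other four exponents satisfy $\operatorname{Re}\tau^{-2}\le C\epsilon$.

Put $S_*=S(\omega\sigma_*^2)$. By (3.2) and (4.1),

$$
\mathcal B_\omega(\widehat{U_3})_1=(c_*+O(\epsilon))S_*+O(e^{C\epsilon h}),\qquad
\mathcal B_\omega(\widehat{U_3})_3=O(e^{C\epsilon h}),\tag{4.2}
$$

$$
\log S_*=h\,(0.16-0.12i+O(\epsilon)),\qquad\log S_1=h\,(-i+O(\epsilon)).\tag{4.3}
$$

*Step 2: the higher harmonics.* We seek $v=AU_1+A^3U_3+z$ with $\|z\|_{1.2}\le A$. Put
$$f(z)=-\kappa(v^3-A^3U_1^3).$$
Since $0.7+0.7+1.2=2.6$, we have $\|f(z)\|_{2.6}\le CA^2(A^3+\|z\|_{1.2})$. On this ball, $f:X_{1.2}\to X_{2.6}$ has Lipschitz constant at most $CA^2$. Since $2.6^{-2}<0.148$, estimate (2.6) gives

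$$
\sum_m|\mathcal B_\omega\hat w_m|\le e^{0.148h}\|w\|_{2.6}.\tag{4.4}
$$

Define
$$\Pi w=\sum_{|m|\ge3}S_m^{-1}(\mathcal B_\omega\hat w_m)\,\psi_me^{imt}.$$
Because $\rho_3>1.2$, estimates (4.2) and (4.4) imply
$$\|\Pi U_3\|_{1.2}\le Ce^{C\epsilon h},\qquad\|\Pi w\|_{1.2}\le Ce^{(0.148+C\epsilon)h}\|w\|_{2.6}.$$
Consider the map
$$z\mapsto(I-\Pi)Q_{2.6}f(z)-A^3\Pi U_3.$$
As $A^2\le e^{-0.15h}$, its Lipschitz constant is at most $Ce^{-0.001h}$, and it maps the ball into itself. Its fixed point satisfies $\|z\|_{1.2}\le CA^3e^{C\epsilon h}$.

The fixed point depends continuously on $(b,h)$. To see this, return to the fixed interval $[0,\pi]$. There the norms for nearby parameters agree up to a factor close to $1$, and for fixed $z$ the map is continuous in $(b,h)$ by dominated convergence over $m$.

The resulting $v$ solves $\mathcal Lv=-\kappa v^3$, classically in the interior by parabolic regularity, and vanishes at $\ell$. By construction, $\mathcal B_\omega v$ contains only the harmonics $\pm1$.

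*Step 3: the first harmonic.* By (4.4), we have $|\mathcal B_\omega\hat z_1|\le CA^3e^{C\epsilon h}$. Hence (4.2) and (4.3) give
$$\mathcal B_\omega\hat v_1=AS_1+A^3c_*S_*(1+\eta),$$
where $\eta$ is continuous in $(b,h)$ and $|\eta|\le1/2$. This expression vanishes whenever the continuous function
$$
\begin{aligned}
\Xi(b,h)&=-bh+\log(-c_*)+\log S_*-\log S_1+\log(1+\eta)\\
&=h\,\big(0.16-b+0.88i+O(\epsilon)\big)+O(1)
\end{aligned}
$$
belongs to $2\pi i\mathbb Z$.

Let $h_0\le6n$ and $8n\le\epsilon\Lambda$. The real part of $\Xi$ is positive at $b=0.15$ and negative at $b=0.17$. Since $6\cdot0.88<2\pi<8\cdot0.88$, the function $\operatorname{Im}\Xi-2\pi n$ is negative at $h=6n$ and positive at $h=8n$. The Poincaré–Miranda theorem gives $(b,h)$ with $\Xi=2\pi in$, and hence a solution of (3.1). It satisfies
$$\sup|u|\le C\sqrt\omega\,A\le C\sqrt{\mu N/n}\;e^{-0.45n}.$$

*Step 4: distinctness.* By Lemma 3.1, $\hat z_1'(\ell)=0$. Thus
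$$|\hat v_1'(\ell)|=|\psi_1'(\ell)|\,|A+dA^3|,$$
where $d=O(1)$ does not depend on $b$. This quantity is nonzero, so the minimal period of $u$ is $2\pi/\omega$. It is also invariant under time translation and strictly increasing in $A$. The orbit therefore determines $h$, then $b$, and finally $n=\Xi/(2\pi i)$. ∎

### 4.2. Response to large boundary data

For a continuous antiperiodic function $g(t)$, consider the open-loop problem

$$
v_t=v_{yy}+av-v^3,\qquad v(0,t)=g(t),\qquad v(\ell,t)=0.\tag{4.5}
$$

**Lemma 4.1.** *There are absolute constants $a_0,y_0>0$ such that, for $0\le a\le a_0$ and $\ell\ge y_0+1$, problem (4.5) has a unique antiperiodic solution. It depends continuously on $(g,a,\ell)$, and*

$$
|v|\le\min\{\|g\|_\infty,\sqrt2/y\}+\sqrt a.\tag{4.6}
$$

*There are also coefficients $A_1,A_3$, continuous in $(g,a,\ell)$ and bounded by an absolute constant, such that*

$$
\big|v-2\operatorname{Re}(A_1\psi_1e^{it}+A_3\psi_3e^{3it})\big|\le Ce^{-1.55y},\qquad y_0\le y\le\ell.\tag{4.7}
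$$

*Proof. Step 1: bounds and existence.* The functions $\|g\|_\infty+\sqrt a$ and $\sqrt2/y+\sqrt a$ are supersolutions. Since $s^3-as$ is strictly increasing for $s\ge\sqrt a$, the difference between $\pm v$ and either of them cannot have a positive maximum. This proves (4.6).

The constant bound also holds when $av-v^3$ is multiplied by a parameter in $[0,1]$. The Leray–Schauder theorem therefore gives a continuous antiperiodic solution.

*Step 2: uniqueness.* The difference $w$ of two solutions has zero boundary values and solves $w_t=w_{yy}+aw-Vw$, where $0\le V\le C(y^{-2}+a)$. Testing with $w$, in $L^2$ over one period, gives
$$\|w_y\|^2+\|V^{1/2}w\|^2=a\|w\|^2.$$
Let $Z$ be the antiperiodic time primitive of $w$. Then $\|Z\|\le\|w\|$ and $\|Z_y\|\le\|w_y\|$. Hardy's inequality gives $\|V^{1/2}Z\|^2\le Ca\|w\|^2$. Testing with $Z$, we get
$$\|w\|^2=\iint VwZ\le Ca\|w\|^2.$$
So $w=0$ if $a_0$ is small. Continuous dependence follows from uniqueness and compactness.

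*Step 3: expansion.* Reflect $v$ oddly at $\ell$. By (4.6) and interior estimates for $v_{tt}$, the norm on $[y_0,\ell]$ satisfies
$$\|v\|_0\le C(y_0^{-1}+\sqrt a).$$
For $r=0.6$ or $r=1.55$, the function $v+Q_rv^3$ solves the homogeneous equation and vanishes at $\ell$. Hence

$$
v+Q_rv^3=\sum_mc_m\frac{\psi_m(y)}{\psi_m(y_0)}e^{imt},\qquad c_m=\hat v_m(y_0)\quad\text{if }\rho_m>r.\tag{4.8}
$$

Taking $r=0.6<\rho_1$ gives
$$\|v\|_{0.6}\le C\|v\|_0+C\|v\|_0^2\|v\|_{0.6}.$$
For large $y_0$ and small $a_0$, it follows that $\|v\|_{0.6}\le C$, and so $\|v^3\|_{1.55}\le C$. Now take $r=1.55$ in (4.8). We have $\sum|c_m|\le C$ and $\rho_3<1.55<\rho_5$, which proves (4.7) with $A_m=c_m/\psi_m(y_0)$. ∎

The next lemma shows that the first harmonic survives when the boundary data become infinite.

**Lemma 4.2.** *There is an absolute constant $A_\infty\in\mathbb C\setminus\{0\}$ with the following property. Consider a sequence of problems (4.5) in which $a\to0$, $\ell\to\infty$, and $g\to\pm\infty$ uniformly on compact subsets of $\{\pm\cos t>0\}$. Then $A_1\to A_\infty$.*

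*Proof.* By (4.6), a subsequence of the solutions converges locally smoothly to an antiperiodic solution $v$ of $v_t=v_{yy}-v^3$ on $y>0$, with $|v|\le\sqrt2/y$. Let $\theta(t)\in[0,\pi)$ be the time elapsed since the last zero of the cosine.

*Step 1: boundary behavior.* Let $\delta>0$, and suppose that $g\ge\sqrt2/\delta$ on $[t_1,t_2]$. If $\tilde v$ solves (4.5), then $w=\sqrt2/(y+\delta)-\tilde v$ satisfies
$$w_t\le w_{yy}+aw-w^3/4$$
wherever it is positive. Comparison with a spatially constant supersolution gives
$$w\le\sqrt{2/(t-t_1)}+2\sqrt a+\sqrt2/\ell,\qquad t_1<t\le t_2.$$
Pass to the limit along the sequence, then let $\delta\to0$ and let $t_1$ decrease to a zero of the cosine. This yields

$$
\frac{\sqrt2}y-\sqrt{\frac2{\theta(t)}}\ \le\ \pm v(y,t)\ \le\ \frac{\sqrt2}y\qquad\text{when }\pm\cos t>0.\tag{4.9}
$$

*Step 2: uniqueness of the limit.* Let $v$ and $v^*$ be two limits. Put $w=|v-v^*|$ and $I(y)=\int_0^{2\pi}w\,dt$. By (4.9), $w\le\sqrt{2/\theta}$ and $w\le C/y$. So $I$ is bounded and tends to zero at infinity.

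Kato's inequality gives, in distributions,
$$I''\ge\int_0^{2\pi}Vw\,dt,\qquad V=v^2+vv^*+(v^*)^2\ge\tfrac34v^2.$$
In particular, $I$ is convex. By (4.9), $V\ge1/(4y^2)$ when $\theta\ge4y^2$, and the remaining times contribute at most $Cy$ to $I$. Hence
$$I''\ge\frac{I-Cy}{4y^2}.$$
If $I(0+)>0$, two integrations would make $I$ unbounded near $0$. So $I(0+)=0$, and convexity gives $I=0$.

*Step 3: there are exactly two nodal domains.* We work on the cylinder $(0,\infty)\times\mathbb R/2\pi\mathbb Z$. By (4.9), $\pm v>0$ on the connected set $\{y^2<\theta,\ \pm\cos t>0\}$.

Suppose that $\Omega$ is a component of $\{v\ne0\}$ that meets neither of these sets. Then $|v|\mathbf 1_\Omega$ is a continuous subsolution of the heat equation, so its integral over a period is convex in $y$. Since $\Omega\subset\{\theta\le y^2\}$, this integral is at most $C\min\{y,1/y\}$. It must vanish, which is a contradiction. Thus $\{v>0\}$ and $\{v<0\}$ are both connected.

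*Step 4: there is a leading harmonic at infinity.* The bounds in Lemma 4.1 pass to the limit, so $v\in X_{0.6}$ on $[y_0,\infty)$. For this step we enlarge $y_0$ so that $\|v\|_0$ is as small as needed.

Apply (4.8), with $\psi_m=e^{-\sigma_my}$, successively for $r=\sqrt n$, $n=1,2,\dots$. If $v^3\in X_r$ and all the $c_m$ with $\rho_m<r$ vanish, then $v\in X_r$. In that case $v^3\in X_{\sqrt{n+1}}$, and by (3.3),
$$\|v\|_r\le\|v\|_0+C\|v\|_0^2\|v\|_r,$$
with $C$ independent of $n$.

If this happened for every $n$, we would have $\|v\|_{\sqrt n}\le2\|v\|_0$ for all $n$, so $v=0$ for $y>y_0$. Unique continuation would then contradict (4.9). Hence, for some odd $m\ge1$ and some $A_\infty\neq0$,

$$
v=2\operatorname{Re}\big(A_\infty e^{-\sigma_my+imt}\big)+o(e^{-\rho_my})\qquad\text{as }y\to\infty,\text{ uniformly in }t.\tag{4.10}
$$

*Step 5: the leading harmonic is the first.* For large $y$, the function $v$ has sign $(-1)^j$ on the curve
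$$\gamma_j:\quad t=(\rho_my-\arg A_\infty+j\pi)/m,\qquad j=0,\dots,2m-1.$$
Adding the point $y=\infty$ turns the cylinder into an open disc, in which these curves meet at that point in cyclic order.

Suppose $m\ge3$. By Step 3, an arc in $\{v>0\}$ joins $\gamma_0$ to $\gamma_2$, and we may take it to meet these curves only at its endpoints. Together with their tails, it forms a Jordan curve that separates $\gamma_1$ from $\gamma_3$. This contradicts the connectedness of $\{v<0\}$. Hence $m=1$.

Finally, pass to the limit in (4.7) and compare with (4.10). Every limit point of $A_1$ equals $A_\infty$, and by Step 2 this number does not depend on the sequence. ∎

### 4.3. Large periodic orbits

*Proof of Theorem 1.7.* Let $\mathcal G$ be the closed convex set of continuous antiperiodic functions $f=b\cos t+\tilde f$, where $1/2\le b\le2$, the function $\tilde f$ has no first harmonic, and $\|\tilde f\|_\infty\le\delta$. By Lemma 4.2 and an argument by contradiction, we can fix an absolute $\delta\in(0,1)$ such that

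$$
|A_1/A_\infty-1|\le\tfrac14\qquad\text{if }g=Rf,\quad f\in\mathcal G,\quad R,\ell\ge1/\delta,\quad a\le\delta.\tag{4.11}
$$

*Step 1: choice of frequency.* Let
$$\max\{h_0,\ \mu/(\epsilon N)\}\le h\le\epsilon\sqrt\mu,\qquad\sqrt\omega=\frac{\pi\mu}{2h}.$$
Then $\mu/\omega\le\epsilon^2$, $a\le2\epsilon^2$ and $\ell\ge1/\epsilon$. For $m=1,3$, we have $|\omega\sigma_m^2+j^2|\ge c(\omega+j^2)$. The partial fraction expansion of $\coth$ therefore gives

$$
\log S_m=\sum_{j=1}^\infty\frac\mu{\omega\sigma_m^2+j^2}+O\Big(\frac\mu N+\frac{\mu^2}{\omega^{3/2}}\Big)
=h\Big(\frac{1-i}{\sqrt{2m}}+O(\epsilon)\Big).\tag{4.12}
$$

Put $R=2|A_\infty S_1|$. Then $e^{0.70h}\le R\le e^{0.72h}$ and $|S_3|\le e^{0.42h}$. Rescaling (2.7), we also obtain

$$
\|e^{-ry}K_\omega\|_{L^2(0,\ell)}\le Ch\,e^{(1/r+C\epsilon)h},\qquad r\ge1.\tag{4.13}
$$

*Step 2: the output of the controller.* For $f\in\mathcal G$, let $v$ solve (4.5) with $g=Rf$. Let $z$ be the function inside the absolute value in (4.7), now considered on all of $[0,\ell]$.

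On $[y_0,\ell]$, use (4.7) and (4.13) with $r=3/2$. On $[0,y_0]$, estimate (4.6) gives $\|z(\cdot,t)\|_{L^2}\le C\sqrt R$, and we use (4.13) with $r=4$. Together these give
$$\Big|\int_0^\ell K_\omega z\,dy\Big|\le Ch\,e^{C\epsilon h}\big(e^{2h/3}+\sqrt R\,e^{h/4}\big)\le Ce^{0.68h}.$$
Since $\int_0^\ell K_\omega\psi_m\,dy=S_m-1$, the normalized output is
$$G(t):=-\frac1R\int_0^\ell K_\omega v\,dy=-\operatorname{Re}\Big(\frac{A_1S_1}{|A_\infty S_1|}e^{it}\Big)+O(e^{-0.02h}).$$

By (4.11) and (4.12), we can write $G(t)=F(t+\vartheta)$ with $F\in\mathcal G$. Here $F$ and $\vartheta$ are continuous functions of $(f,h)$ on the whole parameter range, and

$$
\vartheta=\operatorname{Im}\log S_1+O(1)=-h\big(1/\sqrt2+O(\epsilon)\big)+O(1).\tag{4.14}
$$

*Step 3: closing the loop.* Let $n$ be such that $[8n,10n]$ lies in the permitted range of $h$. Let $\operatorname{pr}$ be the nearest-point projection of $\mathbb R$ onto this interval, and consider the map
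$$(f,h)\mapsto\big(F,\ \operatorname{pr}(h+\vartheta+2\pi n)\big)$$
of $\mathcal G\times[8n,10n]$ into itself.

For fixed $n$, the solutions $v$ are uniformly bounded and are equicontinuous away from $y=0$. The gains $K_\omega$ are bounded in $L^2$, so the outputs $G$ are equicontinuous. The map is therefore compact, and Schauder's theorem gives a fixed point.

Since $8/\sqrt2<2\pi<10/\sqrt2$, formula (4.14) shows that $\vartheta+2\pi n$ is positive at $h=8n$ and negative at $h=10n$. At the fixed point, $h$ is thus interior and $\vartheta=-2\pi n$. Hence $G=f$, which is the boundary condition in (3.1). By (4.6),
$$\sup|u|\le C\sqrt\omega\,R\le C\mu e^{8n}.$$

The first harmonic of $f$ is a positive multiple of $\cos t$. So the minimal period of $u$ is $2\pi/\omega$, and the orbit determines $(f,h)$. It therefore determines $n=-\vartheta/(2\pi)$. ∎

*Proof of Theorem 1.3.* Fix a large absolute constant $C_1$, and then take $p_0$ large. If $N\ge C_1\sqrt\mu$, the range of $n$ in Theorem 1.7 contains at least $c\sqrt\mu$ integers. If $N<C_1\sqrt\mu$, then $N^2+\mu+\alpha\le C\mu$. Hence $\Lambda\ge cN$, and Theorem 1.6 gives at least $cN$ orbits. In both cases the number of orbits is at least a constant multiple of $\sqrt p$. ∎

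## 5. Number of Fourier modes and the least persistent amplitude

We first rule out very small solutions that exist for all time. The sign of the nonlinearity plays no role here.

**Proposition 5.1.** *There is an absolute constant $C$ with the following property. Let $\kappa=\pm1$, $1\le N\le\infty$, $\mu\ge2$ and $0\le\alpha\le p-2$. If $u$ solves (2.5) for all $t\in\mathbb R$ and*
$$M:=\sup|u|\le\mu^{-C}e^{-C(\mu/N+\sqrt\alpha)},$$
*then $u=0$.*

*Proof.* We use $W$ and $\Gamma$ from Section 3.2. For a function of time, write $[f]=\sup_T\|f\|_{L^2(T-1,T)}$. Set
$$Y(y)=[u(y,\cdot)]+[u_y(y,\cdot)],\qquad B=\sup_{0<y\le\pi}W(y)\,[u^3(y,\cdot)].$$
The number $B$ is finite, and $Y(y)$ is finite for $0<y\le\pi$ by interior estimates and odd reflection at $\pi$. We shall prove that $B\le\Gamma M^2B$.

*Step 1: decay imposed by the feedback.* Fix $T$. Let $\tilde u$ equal $u$ for $t\le T$, and let it solve the linearized closed loop for $t>T$. Since $p-\alpha\ge2$, the function $e^{t-T}\tilde u$ is square integrable in time.

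Its Fourier transform satisfies the problem in Lemma 3.2, with $F$ the transform of $-\kappa e^{t-T}u^3\mathbf 1_{t<T}$. Take $L^2$ norms in $\tau$, apply Minkowski's inequality and Plancherel's theorem, and take the supremum over $T$. This gives

$$
W(y)\,Y(\min\{2y,\pi\})\le\Gamma B,\qquad0<y\le\pi.\tag{5.1}
$$

In particular, $Y\le\Gamma B$ on $(0,\pi]$.

*Step 2: a convexity inequality.* We claim that, if $M$ is smaller than an absolute constant, then

$$
e^{ry}[u(y,\cdot)]\le C\big(M+e^{rD}Y(D)\big),\qquad0<y\le D\le\pi,\quad r\ge1/D.\tag{5.2}
$$

Let $z=u/\cosh(\delta(t-T))$, where $\delta$ is a small absolute constant. Then $z_t-z_{yy}-\alpha z=qz$ with $|q|\le\delta+M^2$. The Fourier transforms $Z$ of $z$ and $F$ of $qz$ satisfy
$$-Z''+\sigma^2Z=F,\qquad\sigma=\sqrt{i\tau-\alpha}.$$

If $\operatorname{Re}\sigma\le r$, solve this equation from its Cauchy data at $D$, using $|\sinh(\sigma s)/\sigma|\le se^{rs}$. If $\operatorname{Re}\sigma>r$, use the Dirichlet representation on $[0,D]$. Since $rD\ge1$, the Green function is then bounded by $Ce^{-r|y-\xi|}$, and the coefficients of $Z(0)$ and $Z(D)$ are bounded by $Ce^{-ry}$ and $C$. In both cases,
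$$e^{ry}|Z(y)|\le C\Big(|Z(0)|+e^{rD}\big(|Z(D)|+|Z'(D)|\big)+\int_0^De^{r\xi}|F(\xi)|\,d\xi\Big).$$
Take $L^2$ norms in $\tau$ and then the supremum over $y$. The last term can be absorbed when $\delta+M^2$ is small. The supremum over $T$ now gives (5.2).

*Step 3: decay of the cubic term.* Let $1/\mu\le y\le\pi$ and $D=\min\{2y,\pi\}$. After reflection at $\pi$, all points within distance $1/(4\mu)$ of $y$ lie in $[D/3,D]$. We have $|\alpha-\kappa u^2|\le\mu$, so the local $L^2$–$L^\infty$ estimate applies on parabolic cylinders of that radius. With (5.2), it gives
$$\sup_t|u(y,t)|\le C\mu\,e^{-rD/3}\big(M+e^{rD}Y(D)\big).$$

If $0<eY(D)\le M$, choose $r$ so that $e^{rD}=M/Y(D)$. We obtain

$$
\sup_t|u(y,t)|^3\le C\mu^3M^2\,Y(D).\tag{5.3}
$$

If $eY(D)>M$, then (5.3) follows from $|u|\le M$. If $Y(D)=0$, it follows by letting $r\to\infty$.

*Step 4: conclusion.* For $y\ge1/\mu$, estimates (5.1) and (5.3) give $W(y)[u^3(y,\cdot)]\le\Gamma M^2B$. For $y<1/\mu$, we have $W(y)\le C$ and
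$$[u^3(y,\cdot)]\le M^2Y(y)\le\Gamma M^2B.$$
Thus $B\le\Gamma M^2B$. If the constant in the hypothesis is large enough, then $\Gamma M^2<1$. So $B=0$, and $u=0$. ∎

*Proof of Theorem 1.4.* For the lower bound, let $u$ be a solution for $t\ge0$ such that $\limsup_{t\to\infty}\|u(t)\|_{L^\infty}$ is below the threshold of Proposition 5.1.

For $t\ge1$, the solution is bounded and is uniformly continuous away from $y=0$. Hence its boundary value $-\int_0^\pi Ku\,dy$ is uniformly continuous. The usual boundary barriers then show that $u$ is uniformly continuous on $[0,\pi]\times[2,\infty)$.

Every sequence of translates $u(\cdot,t+t_n)$ with $t_n\to\infty$ therefore has a subsequence that converges, locally uniformly on $[0,\pi]\times\mathbb R$, to a solution defined for all time. This limit is zero by Proposition 5.1. Thus $\|u(t)\|_{L^\infty}\to0$, which proves the lower bound.

For the upper bound, fix a large absolute constant $\Lambda_0$. Suppose first that $\mu/N\ge\Lambda_0$. The hypotheses give $N^2+\mu+\alpha\le CN^2$, so $\Lambda\ge c\mu/N$. The largest $n$ allowed in Theorem 1.6 yields a periodic orbit with
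$$\sup|u|\le C\sqrt{\mu N}\,e^{-c\mu/N}\le C\mu\,e^{-c\mu/N}.$$

If $\mu/N<\Lambda_0$ and $p_0$ is large, Theorem 1.7 applies with $n$ equal to an absolute constant. It yields a periodic orbit with $\sup|u|\le C\mu$. Since $\mu/N$ is bounded in this case, this is the required estimate after enlarging $C$. ∎

## References

1. S. Agmon and L. Nirenberg, *Properties of solutions of ordinary differential equations in Banach space*, Comm. Pure Appl. Math. **16** (1963), 121–239.
2. A. R. Bergen and R. L. Franks, *Justification of the describing function method*, SIAM J. Control **9** (1971), 568–589.
3. J.-M. Coron and H.-M. Nguyen, *Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach*, Arch. Ration. Mech. Anal. **225** (2017), 993–1023.
4. A. T. Fuller, *In-the-large stability of relay and saturating control systems with linear controllers*, Internat. J. Control **10** (1969), 457–480.
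5. L. Gagnon, A. Hayat, S. Marx, S. Xiang and C. Zhang, *Quantitative Fredholm backstepping and rapid stabilization*, arXiv:2605.17941.
6. P. Guidotti and S. Merino, *Hopf bifurcation in a scalar reaction diffusion equation*, J. Differential Equations **140** (1997), 209–222.
7. P. Gurevich and S. Tikhomirov, *Symmetric periodic solutions of parabolic problems with hysteresis*, arXiv:1010.4064.
8. V. K. Kalantarov, T. Özsarı and K. C. Yılmaz, *Finite dimensional backstepping controller design*, arXiv:2309.02196.
9. I. Karafyllis and M. Krstic, *Global stabilization of a class of nonlinear reaction-diffusion PDEs by boundary feedback*, arXiv:1903.10449.
10. J. B. Keller, *On solutions of $\Delta u=f(u)$*, Comm. Pure Appl. Math. **10** (1957), 503–510.
11. M. Krstic and A. Smyshlyaev, *Boundary Control of PDEs: A Course on Backstepping Designs*, SIAM, Philadelphia, 2008.
12. D. Mantzavinos, T. Özsarı and K. C. Yılmaz, *The complex Ginzburg–Landau equation on a finite interval and chaos suppression via a finite-dimensional boundary feedback stabilizer*, arXiv:2510.17635.
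13. R. Osserman, *On the inequality $\Delta u\ge f(u)$*, Pacific J. Math. **7** (1957), 1641–1647.
14. J.-C. Saut and B. Scheurer, *Unique continuation for some evolution equations*, J. Differential Equations **66** (1987), 118–139.
15. S. Xiang, Y. Xiao and C. Zhang, *Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen–Cahn equation*, arXiv:2607.03031.
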